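# The Bayesian Regret of Gaussian Process Contextual Bandits Is the Information Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual bandits with finitely many arms whose mean rewards are drawn from a known Gaussian process. The standard bound on the Bayesian regret over $T$ rounds is $\tilde O(\sqrt{T\gamma_T})$, where $\gamma_T$ is the maximum information gain. We show that, for i.i.d. contexts and a fixed number of arms, the optimal Bayesian regret equals the information gain of the contexts up to logarithmic factors. This holds for every context distribution, and for independent arms with any kernels whose variances are bounded above and away from zero. We also determine the effect of the order of the contexts. If their distribution changes $S-1$ times, the worst-case rate is $\min\{S\gamma_T,(T\gamma_T^2)^{1/3}\}$, and one algorithm attains it without knowing $S$. The main tool is a dimension-free anti-concentration inequality for submodular functions of Gaussian level sets.

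## 1 Introduction

In a contextual bandit problem, the learner sees a context, chooses one of $K$ arms, and receives a noisy reward from that arm only. A common model places a Gaussian process (GP) prior on the mean rewards. It includes Bayesian linear regression as a special case. Performance is measured by the regret averaged over the prior, called the Bayesian regret.

Two kinds of guarantees are available. The first holds for any kernel and any contexts, and has order $\sqrt{T\gamma_T}$ (Krause and Ong, 2011; Russo and Van Roy, 2014). The second gives much faster rates for particular function classes. It typically assumes a margin condition, which says that near ties between arms are rare. It also assumes that the contexts on which an arm is optimal are rich enough to estimate that arm (Goldenshluger and Zeevi, 2013; Hu et al., 2022).

A prior makes near ties rare on average. The following example shows why this is not enough.

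**Example 1** (Two treatments). The benefit of a new treatment is linear in a patient's age, and it is positive above an unknown threshold. If patients arrive in random order, the older ones receive the new treatment, and their outcomes locate the threshold at no cost. If the same patients arrive from youngest to oldest, every observation of the new treatment before the threshold costs regret. The number of near ties is the same in both cases.

Without contexts, the optimal Bayesian regret under a fixed prior has been known since Lai (1987). We ask for its order in the contextual problem, with an arbitrary kernel and an arbitrary context distribution. We obtain three results.

- **First,** the order of the contexts matters (Section 3). In a two-armed linear model of dimension $d$, contexts that arrive in $S$ separately shuffled segments can force regret $\Omega(\min\{Sd,(Td^2)^{1/3}\})$.
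- **Second,** on every list of contexts, the Bayesian regret is at least a constant times the information gain $\Gamma$ of that list (Section 4).
- **Third,** we give an algorithm with regret $\tilde O(\min\{S\Gamma,(T\Gamma^2)^{1/3}\})$, which matches both lower bounds (Section 5). For i.i.d. contexts, this is $\tilde O(\mathbb E\Gamma)$.

For independent arms, $\Gamma\le\gamma_T$. For fixed $K$ and i.i.d. contexts from any distribution, the known bounds on $\gamma_T$ (Srinivas et al., 2010; Vakili et al., 2021) give the following comparison. Logarithmic factors are omitted.

| Kernel of each arm | Previous bound | Theorem 4 |
|---|---|---|
| Linear, on the unit sphere of $\mathbb R^d$ | $\sqrt{dT}$ | $d$ |
| Squared exponential, on $[0,1]^d$ | $\sqrt T$ | $1$ |
| Matérn with $\nu>1/2$, on $[0,1]^d$ | $T^{(\nu+d)/(2\nu+d)}$ | $T^{d/(2\nu+d)}$ |

### 1.1 Related work

Lai (1987) established the $\log^2T$ rate for multi-armed bandits. Woodroofe (1979) studied a Bayesian one-armed model with a covariate. Atsidakou et al. (2023) proved finite-time logarithmic upper bounds, including one for linear bandits with a fixed action set. They noted the absence of finite-time logarithmic lower bounds, and of prior-dependent lower bounds for linear models. Their linear bound depends on the minimum gap, which can be of order $1/T$ when there are $T$ contexts.

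General Bayesian analyses with contexts give square-root rates (Krause and Ong, 2011; Russo and Van Roy, 2014; Neu et al., 2022). Singhvi et al. (2026) compute the exact Bayesian regret of a Gaussian linear model when $T$ is proportional to the dimension. Iwazaki (2025) improves on $\sqrt{T\gamma_T}$ for continuous actions without contexts, reaching $\tilde O(\sqrt T)$ for sufficiently smooth kernels.

Frequentist fast rates use eigenvalue or diversity conditions (Goldenshluger and Zeevi, 2013; Bastani et al., 2021), finitely many contexts (Hao et al., 2020), or density and regularity conditions (Perchet and Rigollet, 2013; Hu et al., 2022). Our Matérn exponent agrees with that of Hu et al. at margin exponent one, and it needs none of these conditions.

Our main lemma extends the Gaussian anti-concentration inequality of Nazarov (2003) from the maximum to any monotone submodular function. Its monotonicity step adapts the one used for Gaussian maxima by Nazarov and by Chernozhukov et al. (2015).

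## 2 Problem setup

Let $K,T\ge2$. The mean reward $f:\mathcal X\times[K]\to\mathbb R$ is drawn from a known GP whose means lie in $[-1,1]$ and whose variances are at most $1$. In round $t$, the learner sees $X_t\in\mathcal X$, plays $A_t\in[K]$, and observes $f(X_t,A_t)$ plus independent $N(0,\sigma^2)$ noise, with $\sigma>0$ known. The Bayesian regret is
$$\mathrm{BR}=\mathbb E\sum_{t=1}^T\Big(\max_a f(X_t,a)-f(X_t,A_t)\Big).$$

**Definition 1** ($S$-segment instance). A list of $T$ items with contexts $\mathbf x=(x_1,\dots,x_T)$ is fixed before $f$ is drawn, and is cut into at most $S$ consecutive segments. Each segment is shuffled uniformly and independently, which produces $X_1,\dots,X_T$.

I.i.d. contexts form a $1$-segment instance once we condition on their multiset. The same applies to $S$ consecutive i.i.d. phases. The case $S=T$ allows any fixed order. Our algorithm knows neither the list nor the cuts. Our lower bounds for these instances hold even if the learner knows the whole sequence.

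**Definition 2** (Conditions on the prior). Let $\kappa,\lambda\in(0,1]$.

1. Let $\mathcal D_a$ be the $\sigma$-field generated by the differences $f(x,b)-f(x,c)$ with $x\in\mathcal X$ and $b,c\ne a$. Put $s_a(x)^2=\operatorname{Var}(f(x,a)-f(x,b)\mid\mathcal D_a)$, which is the same for all $b\neq a$. The prior is *$\kappa$-nondegenerate* if $s_a(x)\ge\kappa$ for all $a,x$.
2. Let $k_a$ be the covariance kernel of $f(\cdot,a)$, and let $\tilde k_a$ be its conditional covariance kernel given $(f(\cdot,b))_{b\ne a}$. The prior is *$\lambda$-regular* if $k_a(x,x)\ge\lambda$ for all $a,x$, and each $\tilde k_a-\lambda k_a$ is positive semidefinite.

A $\lambda$-regular prior is $\lambda$-nondegenerate, because $s_a(x)^2\ge\tilde k_a(x,x)\ge\lambda^2$. Independent arms with variances in $[\lambda,1]$ are $\lambda$-regular. So is a product kernel $k(x,x')\Sigma_{ab}$ with unit diagonals and $\Sigma\succeq\lambda\,\mathrm{Id}$.

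Nondegeneracy is weaker. It holds for any GP that includes an independent $N(0,\kappa^2)$ intercept for each arm. For $K=2$, it only asks that $\operatorname{Var}(f(x,1)-f(x,2))\ge\kappa^2$.

**Terminology.** We write
$$\beta=\sqrt{6\log(KT)},\qquad \delta_0=e^{-\beta^2/2}=(KT)^{-3}.$$
The *gap* of arm $a$ at $x$ is $\max_bf(x,b)-f(x,a)$. Its *margin* and *normalized margin* are
$$m(x,a)=f(x,a)-\max_{b\ne a}f(x,b),\qquad Z(x,a)=m(x,a)/s_a(x).$$
For fixed $b\ne a$, the margin differs from $f(x,a)-f(x,b)$ by a $\mathcal D_a$-measurable term. Hence, given $\mathcal D_a$, the process $Z(\cdot,a)$ is Gaussian with unit variances.

Let $D$ be a list of context–arm pairs with prior covariance matrix $\mathbf K_D$. Let $v(z\mid D)$ be the posterior variance at $z$ after noisy observations at $D$. Define
$$I(D)=\tfrac12\log\det(\mathrm{Id}+\sigma^{-2}\mathbf K_D),\qquad J(D)=c_\sigma I(D),\qquad c_\sigma=\frac{2}{\log(1+\sigma^{-2})},$$
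and $J(D'\mid D)=J(D\cup D')-J(D)$. Adding $z$ to $D$ increases $I$ by $\frac12\log(1+\sigma^{-2}v(z\mid D))$ (Srinivas et al., 2010). Thus $J$ is monotone and submodular, and concavity of the logarithm gives
$$v(z\mid D)\le J(z\mid D)\le1.\tag{1}$$

**Definition 3** (Information gain of a context list).
$$\Gamma=\Gamma(\mathbf x)=\max_{a_1,\dots,a_T}\ \sum_{a\in[K]}I\big((x_i,a)_{i:\,a_i=a}\big),\qquad G=1+c_\sigma\Gamma.$$

This quantity does not depend on the order of the list. Let $\gamma_T=\max_{|D|\le T}I(D)$. Then $\Gamma\le\gamma_T$ for independent arms, and $\Gamma\le K\gamma_T$ in general. By subadditivity, $J(D)\le G$ whenever $D$ uses each item at most once.

The next lemma says that a thin layer of a Gaussian vector adds little value to what lies above it.

**Lemma 1** (Thin layer lemma). Let $(Z_i)_{i\in V}$ be a finite Gaussian vector with unit variances and arbitrary means and correlations. Let $H:2^V\to\mathbb R$ be monotone and submodular, with $H(\emptyset)=0$ and $H(\{i\})\le1$. Put $V_u=\{i:Z_i>u\}$. For all $u\in\mathbb R$ and $0<\eta\le1/(2\beta)$,
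$$\mathbb E\big[H(V_u)-H(V_{u+\eta})\big]\le4\beta\eta\,\mathbb E H(V_{u+\eta})+|V|\delta_0 .$$

The choice $H(U)=\mathbf 1\{U\ne\emptyset\}$ gives anti-concentration of the maximum. We will take $H$ to be the information gain. The proof is in Appendix B.

## 3 Limitation imposed by the order of the contexts

A learner with posterior standard deviation $w$ loses about $w$ on a near tie, and a near tie has prior probability about $w$. Multiplying the two suggests a total regret of $\sum_tw_t^2$, which is of the order of the information gain. However, $w_t$ depends on past actions, and therefore on $f$. The uncertain rounds may be exactly the near ties. The following theorem shows that this can happen.

**Theorem 2.** Let $K=2$, $\sigma=1$ and $T\ge d\ge2$. Let $f(x,a)=\langle\theta_a,x\rangle$ on the unit sphere, with independent $\theta_1,\theta_2\sim N(0,\mathrm{Id}_d)$. There is a universal $c>0$ such that:

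1. For every $S\ge1$, there is an $S$-segment instance on which every algorithm has $\mathrm{BR}\ge c\min\{Sd,(Td^2)^{1/3}\}$.
2. If $X_t$ may depend on past actions and rewards, an adversary can force $\mathrm{BR}\ge c\sqrt{dT}$.

Here $\gamma_T=O(d\log T)$. Part 2 therefore shows that the classical bound is tight against an adaptive adversary. The proof is in Appendix C.

### 3.1 Special case: a slow sweep in the plane

For intuition, let $d=2$ and $X_t=(\cos(t/T),\sin(t/T))$. With constant probability, arm 2 is optimal up to some angle and arm 1 is optimal afterwards. To locate that angle within $\delta$ before passing it, the learner needs about $\delta^{-2}$ pulls of arm 1, each with gap of order at least $\delta$. Missing it by $\delta$ costs about $T\delta^2$. The regret is thus of order at least $\min\{1/\delta,T\delta^2\}$, which is $T^{1/3}$ at $\delta=T^{-1/3}$.

## 4 Lower bound

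The next bound applies to every list of contexts, in any order.

**Theorem 3.** For every $\lambda$-regular prior, every instance of Definition 1 and every algorithm,
$$\mathrm{BR}\ \ge\ \frac{\lambda\,\sigma^2}{6K^{1+60/\lambda^2}}\ \Gamma(\mathbf x).$$

**Sketch of the proof.** Fix an arm $a$. Reveal all other arms exactly, and give the learner a noisy reward of arm $a$ in every round. The posterior variance $v_t$ then no longer depends on $f$, so the multiplication in Section 3 becomes valid. Round $t$ costs a constant times $v_t$, and $\sum_tv_t$ dominates the information gain of arm $a$. Appendix D gives the details.

## 5 Main algorithm

Let $\mu_t(a)$ and $w_t(a)$ be the posterior mean and standard deviation of $f(X_t,a)$, given all observations before round $t$.

> **Algorithm 1: Randomized elimination with forced exploration**
>
> **Input:** the prior, $\sigma$, $\kappa$, $T$. Set $\zeta=\kappa/(32\beta^2)$ and let $F$ be the empty list.
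>
> **For** $t=1,\dots,T$:
>
> 1. If $\max_av((X_t,a)\mid F)>\zeta^2$, play the maximizing arm and append $(X_t,A_t)$ to $F$. Call the round *forced*.
> 2. Otherwise, compute
> $$\mathcal A_t=\Big\{a:\ \mu_t(a)+\beta w_t(a)\ge\max_b\big(\mu_t(b)-\beta w_t(b)\big)\Big\},\qquad W_t=\arg\max_{a\in\mathcal A_t}w_t(a).$$
> With probability $1/2$ play $W_t$. With probability $1/2$ play a uniformly random arm of $\mathcal A_t$.
>
> Ties go to the smallest index.

Forced rounds are determined by the contexts alone. They ensure that $\mathcal A_t$ contains only $O(\beta^2)$ arms in the remaining rounds. Playing $W_t$ reduces the largest relevant uncertainty. The uniform draw guarantees that the learner observes a random sample of what the optimal policy would observe.

**Remark 1.** Forced sampling appears in Goldenshluger and Zeevi (2013). Selecting samples by a variance threshold, without looking at their rewards, goes back to Auer (2002).

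**Theorem 4.** For every $\kappa$-nondegenerate prior and every $S$-segment instance, Algorithm 1 satisfies
$$\mathrm{BR}\le C\left(\frac{\beta^7G}{\kappa^2}+\min\left\{\frac{\beta^9SG}{\kappa},\ \beta^{5/3}\Big(\frac{TG^2}{\kappa}\Big)^{1/3}\right\}\right),$$
where $C$ is a universal constant.

By (1), $G\le T+1$. For fixed $\kappa$, the bound is therefore $\tilde O(\min\{SG,(TG^2)^{1/3}\})$. It matches Theorem 2 for all $S$, $d$ and $T$.

For a $\lambda$-regular prior, $\Gamma\ge\frac12\log(1+\lambda/\sigma^2)$, so $G$ and $\Gamma$ have the same order. Averaging Theorems 3 and 4 over the multiset of contexts gives our main conclusion.

**Corollary 5.** There are $c,C>0$ depending only on $K,\lambda,\sigma$ with the following property. For every $\lambda$-regular prior, every $T\ge2$ and i.i.d. contexts from any distribution,
$$c\ \mathbb E\,\Gamma(X_1,\dots,X_T)\ \le\ \inf_{\text{algorithms}}\mathrm{BR}\ \le\ C(\log T)^{9/2}\ \mathbb E\,\Gamma(X_1,\dots,X_T).$$
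Algorithm 1 attains the upper bound without knowing the distribution.

**Remark 2.** Apart from $G$ and $\kappa$, Theorem 4 depends on $K$ only through logarithms. For independent linear arms it gives $\tilde O(Kd)$ when $S=1$. Appendix C shows that this is also tight in $K$.

**Proof sketch of Theorem 4.** Take $S=1$ and ignore logarithms. A round with $w_t(W_t)\approx r$ costs at most about $r$. It costs nothing unless the margin of $W_t$ is within about $r$ of zero.

The learner has already observed a random sample of the items on which $W_t$ is clearly optimal. By Lemma 1, the near ties add only about $rG$ information to such a sample. Each pull at width $r$ gains about $r^2$ information, so there are about $G/r$ such rounds. Each dyadic scale $r$ therefore contributes about $G$ to the regret. The full proof is in Appendix E.

## 6 Discussion and future work

For regular Gaussian priors and i.i.d. contexts, the information gain determines the optimal Bayesian regret up to logarithmic factors. In the two-armed linear model, the worst-case rates are $d$ for random order, $(Td^2)^{1/3}$ for a fixed order, and $\sqrt{dT}$ for adaptive contexts.

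Several questions remain. We have not optimized the logarithms, and the two sides of Corollary 5 depend differently on $K$. Our proof uses the uniform draw in Algorithm 1, so it does not cover GP-UCB or Thompson sampling. For $K\ge3$, it also leaves out priors with a fully shared parameter that violate nondegeneracy.

## A Notation table

| Symbol | Meaning |
|---|---|
| $x_i$, $X_t$ | context of item $i$, context shown in round $t$ |
| $\beta$, $\delta_0$, $\zeta$ | $\sqrt{6\log(KT)}>2$, $\ (KT)^{-3}$, $\ \kappa/(32\beta^2)$ |
| $m$, $Z$ | margin, normalized margin |
| $I$, $J$ | information gain, its rescaling in (1) |
| $\Gamma$, $G$ | Definition 3 |
| $a_t^*$, $\omega_t$ | optimal arm in round $t$, $\ w_t(W_t)$ |
| $\phi$, $\bar\Phi$ | standard normal density and upper tail |

## B Proof of Lemma 1

We start in one dimension.

**Lemma 6.** Let $Y\sim N(\bar y,1)$, let $g:\mathbb R\to[0,1]$ be nondecreasing, and let $0<\eta\le1/(2\beta)$. For all $u$,
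$$\mathbb E[g(Y);\,u<Y\le u+\eta]\le4\beta\eta\,\mathbb E[g(Y);\,Y>u+\eta]+\delta_0.$$

*Proof.* If $u-\bar y>\beta$, the left side is at most $\bar\Phi(\beta)\le\delta_0$.

Otherwise, use the standard bound $\phi(y)/\bar\Phi(y)\le1+y_+$. The hazard rate of $Y$ on $[u,u+\eta]$ is at most $1+\beta+\eta\le2\beta$. Hence
$$\frac{\mathbb P(Y>u)}{\mathbb P(Y>u+\eta)}\le e^{2\beta\eta}\le1+4\beta\eta.$$
The left side of the claim is then at most $4\beta\eta\,g(u+\eta)\,\mathbb P(Y>u+\eta)$. Monotonicity of $g$ finishes the proof. ∎

*Proof of Lemma 1.* Number the elements of $V$, and define
$$U_i=\{j:Z_j>Z_i\}\cup\{j<i:Z_j=Z_i\},\qquad g_i=H(U_i\cup\{i\})-H(U_i)\in[0,1].$$
Adding the elements in decreasing order of $Z$ gives, for every $u$,
$$H(V_u)=\sum_ig_i\mathbf 1\{Z_i>u\}.\tag{2}$$

Fix $i$ and write $Z_j=\rho_{ij}Z_i+\xi_j$, where the vector $\xi$ is independent of $Z_i$. Since the variances equal one, $\rho_{ij}\le1$. For fixed $\xi$, the difference
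$$Z_j-Z_i=\xi_j-(1-\rho_{ij})Z_i$$
is therefore nonincreasing in $Z_i$. So $U_i$ can only shrink as $Z_i$ grows. By submodularity, $g_i$ is a nondecreasing function of $Z_i$.

Apply Lemma 6 conditionally on $\xi$, sum over $i$, and use (2). ∎

We also need two facts about a single context. The first is a version, for correlated arms, of the upper bound in the volume lemma of Jang et al. (2024).

**Lemma 7.** For a $\kappa$-nondegenerate prior and a fixed $x$:

1. For every $\eta>0$, the two largest values of $f(x,\cdot)$ are within $\eta$ with probability at most $4\beta\eta/\kappa+K\delta_0$.
2. With probability at least $1-3K\delta_0$, fewer than $3\beta^2$ arms have gap at most $\eta_0=\kappa/(8\beta)$.

*Proof.* The values $f(x,a)$ are almost surely distinct.

(1) We may assume $\eta/\kappa\le1/(2\beta)$, since otherwise the bound exceeds one. The probability is at most $\sum_a\mathbb P(0<Z(x,a)\le\eta/\kappa)$. Apply Lemma 6 with $g=1$, conditionally on $\mathcal D_a$. The claim follows because the events $\{Z(x,a)>0\}$ are disjoint.

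(2) Put $n=\lceil\beta^2\rceil$, so that $2n\le3\beta^2$. We may assume $K\ge2n$. Let $y$ be the $2n$-th largest value, and let $N$ count the values in $(y,y+\eta_0]$. If $2n$ arms have gap at most $\eta_0$, then $N=2n-1$.

Let $y_a$ be the $(2n-1)$-th largest value among the arms other than $a$. Let $N_a$ count the values of those arms in $(y_a,y_a+\eta_0]$, and put $Y_a=f(x,a)-y_a$. Then $Y_a>0$ exactly when $a$ is among the top $2n-1$ arms, and in that case $y_a=y$. Moreover, $N_a$ is $\mathcal D_a$-measurable, and given $\mathcal D_a$ the variable $Y_a$ is Gaussian with standard deviation at least $\kappa$.

For $1\le j\le2n-1$, Lemma 6 gives
$$\begin{aligned}j\,\mathbb P(N=j)&=\sum_a\mathbb P(0<Y_a\le\eta_0,\ N_a=j-1)\\&\le\tfrac12\sum_a\mathbb P(Y_a>\eta_0,\ N_a=j-1)+K\delta_0\\&=\tfrac12(2n-j)\,\mathbb P(N=j-1)+K\delta_0 .\end{aligned}$$
For $j\ge n$, this yields $\mathbb P(N=j)\le\frac12\mathbb P(N=j-1)+K\delta_0$. Iterating over $j=n,\dots,2n-1$ gives
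$$\mathbb P(N=2n-1)\le2^{-n}+2K\delta_0\le3K\delta_0.\qquad∎$$

## C Proof of Theorem 2

**Part 1.** We pair parameters that disagree on the optimal arm and integrate a two-point inequality over the prior, as Jang et al. (2024) do for best arm identification.

*The instance.* Put
$$d'=\lfloor d/2\rfloor,\quad n=\lfloor T/d'\rfloor,\quad q=\min\{S,\lfloor n^{1/3}\rfloor\},\quad\delta=1/q,\quad h=\lfloor n/q\rfloor\ge q^2.$$
Take $d'$ orthogonal coordinate planes. Segment $j\in[q]$ contains $h$ copies of $(\cos j\delta,\sin j\delta)$ in each plane. Fill any remaining rounds by adding copies of one of its own contexts to the last segment. We condition on the order throughout.

*The pairs.* Fix one plane, and fix all coordinates of $\theta=(\theta_1,\theta_2)$ outside it. Inside the plane, write
$$\theta_2=b,\qquad\theta_1=b+\varrho(-\sin\varphi,\cos\varphi).$$
At the context with angle $\alpha$, arm 1 exceeds arm 2 by $\varrho\sin(\alpha-\varphi)$. Let $R(\theta)$ be the expected regret, given $\theta$, on the rounds in this plane.

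Consider the parameters with
$$\|b\|\le1,\qquad\varrho\in[1,2],\qquad\varphi\in\big[(j-\tfrac23)\delta,(j-\tfrac13)\delta\big]\ \text{ for some }j\in[q].\tag{3}$$
Let $\theta'$ be obtained by replacing $\varphi$ with $\varphi+\delta$. Since $\sin y\ge y/2$ on $[0,1]$, the following hold in this plane:

- Under $\theta$, arm 1 is better by at least $\delta/6$ in segment $j$.
- Under $\theta'$, arm 2 is better by at least $\delta/6$ in all of the segments $1,\dots,j$.

*The two-point bound.* Let $\mathbb P$ and $\mathbb P'$ be the laws of the first $j$ segments under $\theta$ and $\theta'$. The mean rewards differ only for arm 1 in this plane, and by at most $2\delta$. Under $\mathbb P'$, the expected number of such pulls is at most $6R(\theta')/\delta$. The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P'\|\mathbb P)\le12\delta R(\theta').$$

Let $E$ be the event that arm 1 is played in at most half of this plane's rounds in segment $j$. The Bretagnolle–Huber inequality states that $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P'\|\mathbb P)}$ (Lattimore and Szepesvári, 2020, Theorem 14.2). Therefore
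$$R(\theta)+R(\theta')\ge\frac{h\delta}{12}\big(\mathbb P(E)+\mathbb P'(E^c)\big)\ge\frac q{24}e^{-12R(\theta')/q}.$$
Whether or not $R(\theta')\ge q/12$, it follows that $R(\theta)+R(\theta')\ge q/66$.

*Integration.* The intervals in (3) have total length $1/3$. The map $\theta\mapsto\theta'$ is injective and preserves Lebesgue measure in $(b,\varrho,\varphi)$. In these coordinates, the prior density is bounded below by a universal constant on $\{\|b\|\le1,\ \varrho\in[1,2],\ \varphi\in[0,2]\}$. This set contains (3) and its image. Hence $\mathbb ER(\theta)\ge c'q$ for a universal $c'>0$.

Summing over the planes gives $\mathrm{BR}\ge c'd'q$. Finally, $d'\ge d/3$ and $q\ge\min\{S,\frac12(T/d)^{1/3}\}$.

**Part 2.** The Gram matrix of the past contexts of arm 1 has trace at most $T$. Its two smallest eigenvalues are thus at most $T/(d-1)$. In the span of two corresponding eigenvectors, choose a unit vector $X_t$ orthogonal to the posterior mean of $\theta_1-\theta_2$.

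The two arms are independent under the posterior. So $\langle\theta_1-\theta_2,X_t\rangle$ is conditionally a centered Gaussian with variance at least $(1+T/(d-1))^{-1}\ge d/(3T)$. Either arm then has expected regret at least $\sqrt{d/(6\pi T)}$. Sum over $t$. ∎

**Tightness in Remark 2.** Take $K$ independent linear arms with standard normal parameters, and let each of the $d$ basis vectors appear at least $K$ times. For one basis vector, list the arms in the order in which they are first tried there, with untried arms last. Their means at this context are i.i.d. standard normal in that order.

The first $\lfloor K/2\rfloor$ visits use only the first $\lfloor K/2\rfloor$ arms of the list. With probability at least $1/2$, independently of the sorted means, these exclude the best arm. By Lemma 7(1), the expected difference between the two best means is $\Omega(1/\beta)$. Summing over visits and basis vectors gives $\mathrm{BR}=\Omega(Kd/\beta)$.

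## D Proof of Theorem 3

Condition on the context sequence. By Definition 3 and monotonicity, some arm $a$ satisfies
$$I_a:=I\big((X_t,a)_{t\le T}\big)\ge\Gamma/K.$$
Generate a noisy reward for every arm in every round, and put $\mathcal O=\sigma(f(\cdot,b):b\ne a)$. Let $\mathcal H_t$ be generated by $\mathcal O$, all noisy rewards before round $t$, and the learner's random seed. Then $A_t$ is $\mathcal H_t$-measurable.

Write $M=m(X_t,a)$ and $y=\max_{b\ne a}f(X_t,b)$. The best mean reward is $y+M_+$, while
$$\mathbb E[f(X_t,A_t)\mid\mathcal H_t]\le y+(\mathbb E[M\mid\mathcal H_t])_+ .$$
So the expected regret of round $t$ is at least $\mathbb EM_+-\mathbb E(\mathbb E[M\mid\mathcal H_t])_+$.

Given $\mathcal O$, we have $M\sim N(\bar m,s^2)$, where $\bar m=\mathbb E[M\mid\mathcal O]$ and $s^2=\tilde k_a(X_t,X_t)\in[\lambda^2,1]$. Let $v_t\le s^2$ be the posterior variance at $X_t$ for the kernel $\tilde k_a$, after noisy observations at $X_1,\dots,X_{t-1}$. It is deterministic. Given $\mathcal O$, we also have $\mathbb E[M\mid\mathcal H_t]\sim N(\bar m,s^2-v_t)$.

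Let $\psi(u)$ be the mean of the positive part of $N(\bar m,u)$. Then $\psi'(u)=\phi(\bar m/\sqrt u)/(2\sqrt u)\ge0$. Integrating only over $[s^2-v_t/2,s^2]\subset[\lambda^2/2,1]$ gives
$$\psi(s^2)-\psi(s^2-v_t)\ge\frac{v_t}{4\sqrt{2\pi}}\,e^{-\bar m^2/\lambda^2}.$$

Centered Gaussians $\xi_1,\dots,\xi_K$ of variance at most one satisfy $\mathbb Ee^{\xi_b^2/4}\le\sqrt2$, so $\mathbb E\max_b\xi_b^2\le4\log(\sqrt2K)$. Thus
$$\mathbb E\bar m^2\le4\,\mathbb E\max_bf(X_t,b)^2\le8+32\log(\sqrt2K)\le60\log K.$$
By Jensen's inequality, round $t$ costs at least $v_tK^{-60/\lambda^2}/(4\sqrt{2\pi})$.

Let $\tilde{\mathbf K}$ be the Gram matrix of $\tilde k_a$ on the contexts. Then
$$\sum_tv_t\ge\sigma^2\sum_t\log(1+v_t/\sigma^2)=\sigma^2\log\det(\mathrm{Id}+\sigma^{-2}\tilde{\mathbf K})\ge2\sigma^2\lambda I_a .$$
The last step uses $\tilde k_a\succeq\lambda k_a$ and $\log(1+\lambda u)\ge\lambda\log(1+u)$. Since $2\sqrt{2\pi}<6$, the theorem follows. ∎

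## E Proof of Theorem 4

Realize the shuffles by giving each item an independent uniform *arrival time* in $[0,1]$ and sorting each segment by these times. Let $\mathcal F_t$ be generated by $f$, all arrival times, and all randomness of the rounds before $t$. Below, $O(\cdot)$ hides universal constants only.

### E.1 The good event and the forced rounds

Let $\mathcal E_t\in\mathcal F_t$ be the event that:

- $|f(X_s,a)-\mu_s(a)|\le\beta w_s(a)$ for all $s\le t$ and all $a$;
- $|f(x_i,a)|\le1+\beta$ for all $i,a$;
- at every $x_i$, fewer than $3\beta^2$ arms have gap at most $\kappa/(8\beta)$.

These events decrease with $t$. Given the contexts and the observed history, $f(X_s,a)$ has law $N(\mu_s(a),w_s(a)^2)$. Gaussian tails and Lemma 7(2) therefore give
$$\mathbb P(\mathcal E_T^c)\le5KT\delta_0=5(KT)^{-2}.$$
The total regret has $L^2$ norm at most $2T\sqrt{2K}$. By the Cauchy–Schwarz inequality, $\mathcal E_T^c$ contributes $O(1)$ to $\mathrm{BR}$. On $\mathcal E_T$, every round costs at most $3\beta$.

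By (1), each forced round increases $J(F)$ by more than $\zeta^2$. Hence the final list satisfies
$$|F|\le G/\zeta^2=O(\beta^4G/\kappa^2).\tag{4}$$

**Lemma 8.** Suppose that $\mathcal E_t$ holds and round $t$ is not forced. Then $\omega_t\le\zeta$, and:

1. The regret of the round is at most $4\beta\omega_t$.
2. The regret is zero unless the two best means are within $4\beta\omega_t$ and $|Z(X_t,W_t)|\le4\beta\omega_t/\kappa$.
3. $\mathbb P(A_t=a_t^*\mid\mathcal F_t)\ge p:=1/(6\beta^2)$.

*Proof.* The observations include those in $F$, so $\omega_t\le\zeta$. The confidence bounds imply $a_t^*\in\mathcal A_t$. They also imply that every $a\in\mathcal A_t$ has gap at most $2\beta(w_t(a)+w_t(a_t^*))\le4\beta\omega_t$. This proves part 1.

If the regret is positive, then $\mathcal A_t$ contains a suboptimal arm. So the two best means are within $4\beta\omega_t$. The margin of $W_t$ is either the difference of these two means or minus the gap of $W_t$. This proves part 2.

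Finally, $4\beta\zeta=\kappa/(8\beta)$, so $|\mathcal A_t|<3\beta^2$. This proves part 3. ∎

### E.2 The bound for an arbitrary order

This step uses the familiar tradeoff between information gain and the number of near ties (see Dekel et al., 2012).

In a round that is not forced, $W_t$ is played with probability at least $1/2$. By (1),
$$\mathbb E\sum_{t\text{ not forced}}\omega_t^2\le2\,\mathbb E\sum_tw_t(A_t)^2\le2G.$$
Fix $\rho>0$ and consider the regret on $\mathcal E_T$. The unforced rounds with $\omega_t>\rho$ contribute at most $8\beta G/\rho$. By Lemmas 7(1) and 8, those with $\omega_t\le\rho$ contribute at most
$$4\beta\min\{\rho,1\}\,T\,(16\beta^2\rho/\kappa+K\delta_0)\le64\beta^3T\rho^2/\kappa+4\beta .$$
Choosing $\rho^3=\kappa G/(\beta^2T)$ and using (4) gives
$$\mathrm{BR}=O\big(\beta^5G/\kappa^2+\beta^{5/3}(TG^2/\kappa)^{1/3}\big).\tag{5}$$

### E.3 Marks and windows

We first extract an independent sample of optimal plays. Let $\pi_t=\mathbb P(A_t=a_t^*\mid\mathcal F_t)$. Let $\xi_t$ be a fresh uniform variable on $[0,1]$, used only in the analysis and included in $\mathcal F_{t+1}$. Define
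$$B_t=\begin{cases}\mathbf 1\{A_t=a_t^*,\ \xi_t\le p/\pi_t\}&\text{if }\pi_t\ge p,\\ \mathbf 1\{\xi_t\le p\}&\text{otherwise.}\end{cases}$$
Call the item of round $t$ *marked* if $B_t=1$. In both cases $\mathbb P(B_t=1\mid\mathcal F_t)=p$. So the marks of the items are i.i.d., and independent of $f$ and the arrival times. By Lemma 8(3),
$$\mathcal E_t\text{ holds},\quad\text{round }t\text{ is not forced},\quad B_t=1\quad\Longrightarrow\quad A_t=a_t^*.\tag{6}$$

Let $L=\lceil\log_2T\rceil$, and let $\tau$ range over $2^{-2},\dots,2^{-L-1}$. The windows $(2\tau,4\tau]$ partition $(2^{-L},1]$. In expectation, at most one item of the whole list arrives outside them.

For a given segment, let $F(u)$ be the forced list after all earlier segments and the items of this segment with arrival time at most $u$. Define
$$\mathcal R(u)=\{x:\ \max_av((x,a)\mid F(u))\le\zeta^2\}.$$
This set grows with $u$ and does not depend on rewards. An item that arrives after time $u$ with context in $\mathcal R(u)$ is not forced.

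**Lemma 9.** For each $\tau$, consider the items that arrive in $(2\tau,4\tau]$ with context outside the set $\mathcal R(\tau)$ of their segment. Their expected number, over all segments, is at most $2G/\zeta^2$.

*Proof.* Fix an item $i$, and let $\mathcal R^{-i}(u)$ be the set obtained when $i$ is deleted from the list. It is independent of the arrival time of $i$. Put $\alpha_i=\mathbb P(x_i\notin\mathcal R^{-i}(\tau))$.

If $i$ arrives after $\tau$, then $\mathcal R(\tau)=\mathcal R^{-i}(\tau)$. So $i$ is counted with probability $2\tau\alpha_i$.

If $i$ arrives at a time $u\le\tau$ and $x_i\notin\mathcal R^{-i}(\tau)$, then $x_i\notin\mathcal R^{-i}(u)$, and $i$ is forced. So $i$ is forced with probability at least $\tau\alpha_i$. Sum over $i$ and apply (4). ∎

### E.4 Counting uncertain near ties

Fix a segment, a value of $\tau$, and a scale $r\in\{\zeta,\zeta/2,\zeta/4,\dots\}$ with $r>1/T$. Put
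$$\varepsilon=4\beta r/\kappa\le1/(8\beta).$$
Let $N$ be the number of rounds $t$ of this segment such that:

- the item arrives in $(2\tau,4\tau]$ and $X_t\in\mathcal R(\tau)$;
- $\mathcal E_t$ holds, $\omega_t\in(r/2,r]$, and $-\varepsilon<Z(X_t,W_t)\le\varepsilon$.

**Lemma 10.** $\mathbb EN=O\big(\beta^4G/(\kappa r)\big)$.

*Proof.* Let $N_a$ be the number of counted rounds with $A_t=W_t=a$. Whether round $t$ is counted is $\mathcal F_t$-measurable, and $W_t$ is played with conditional probability at least $1/2$. So
$$\mathbb EN\le2\sum_a\mathbb EN_a.\tag{7}$$

Let $V$ be the set of items of the segment that arrive in $(\tau,4\tau]$ and have context in $\mathcal R(\tau)$. Let $P\subset V$ consist of those that arrive in $(\tau,2\tau]$ and are marked. For $U\subset V$, put $J_a(U)=J((x_i,a)_{i\in U})$. Define the disjoint sets
$$V_a^+=\{i\in V:Z(x_i,a)>\varepsilon\},\qquad V_a^0=\{i\in V:-\varepsilon<Z(x_i,a)\le\varepsilon\}.$$

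*Step 1: from pulls to information.* Suppose $N_a>0$. Every item of $P\cap V_a^+$ precedes all counted rounds, so the good event holds in its round. It is marked and not forced, and its optimal arm is $a$. By (6), arm $a$ was played on it.

Each round counted by $N_a$ is an item of $V_a^0$. In that round, arm $a$ has posterior variance greater than $r^2/4$. The variance only increases if we condition just on arm $a$'s observations at $P\cap V_a^+$ and at the earlier rounds counted by $N_a$. Summing (1) over these rounds and using monotonicity gives
$$\frac{r^2}4N_a\le J_a\big(V_a^0\mid P\cap V_a^+\big).\tag{8}$$
This also holds when $N_a=0$.

*Step 2: subsampling.* Let $\mathcal K$ record the arrival times in earlier segments. For each item of this segment, let it also record which of $[0,\tau]$, $(\tau,4\tau]$ and $(4\tau,1]$ contains its arrival time, and the exact time in the first case.

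Given $\mathcal K$, the set $V$ is fixed, and its arrival times are independent and uniform on $(\tau,4\tau]$. Hence $P$ contains each item of $V$ independently with probability $p/3$, and $P$ is independent of $f$.

Condition further on $f$ and on $Q=P\cap V_a^+$. The items of $V_a^0$ still belong to $P$ with probability $p/3$ each. Number them $i_1,i_2,\dots$. By submodularity,
$$J_a(P\cap V_a^0\mid Q)\ge\sum_j\mathbf 1\{i_j\in P\}\,J_a\big(i_j\mid Q\cup\{i_1,\dots,i_{j-1}\}\big).$$
The conditional expectation of the right side is $\frac p3J_a(V_a^0\mid Q)$. This is the sampling inequality of Feige et al. (2011). Consequently,
$$\mathbb EJ_a\big(V_a^0\mid P\cap V_a^+\big)\le\frac3p\,\mathbb E\Big[J_a\big(P\cap(V_a^0\cup V_a^+)\big)-J_a\big(P\cap V_a^+\big)\Big].\tag{9}$$

*Step 3: the thin layer.* Now condition instead on $\mathcal K$, $P$ and $\mathcal D_a$. The vector $(Z(x_i,a))_{i\in P}$ is Gaussian with unit variances, and $J_a$ is a fixed monotone submodular function on subsets of $P$. Apply Lemma 1 with $u=-\varepsilon$ and $\eta=2\varepsilon$. The expectation on the right of (9) is at most
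$$8\beta\varepsilon\,\mathbb EJ_a(P\cap V_a^+)+T\delta_0 .$$
The sets $V_a^+$ are disjoint across arms, so $\sum_aJ_a(P\cap V_a^+)\le G$. Also $KT\delta_0\le1/T<r$. Combining this with (7)–(9),
$$\mathbb EN\le\frac{8}{r^2}\cdot18\beta^2\Big(\frac{32\beta^2rG}{\kappa}+r\Big)=O\Big(\frac{\beta^4G}{\kappa r}\Big).\qquad∎$$

### E.5 Conclusion

Almost surely, no normalized margin equals $-\varepsilon$ at any of the finitely many scales. On $\mathcal E_T$, Lemma 8 then shows that every round with positive regret belongs to one of four groups.

1. The round is forced, or its item arrives by time $2^{-L}$. By (4), these rounds contribute $O(\beta^5G/\kappa^2)$.
2. Its item arrives in a window $(2\tau,4\tau]$ with context outside $\mathcal R(\tau)$. By Lemma 9, these contribute at most $3\beta L\cdot2G/\zeta^2=O(\beta^7G/\kappa^2)$.
3. It is not forced and $\omega_t\le1/T$. These contribute at most $4\beta$.
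4. It is counted in Lemma 10 for some segment, window and scale $r$, and so costs at most $4\beta r$. There are at most $SL^2=O(S\beta^4)$ such triples, and each contributes $O(\beta^5G/\kappa)$.

Adding the four groups and the contribution of $\mathcal E_T^c$ gives
$$\mathrm{BR}=O\big(\beta^7G/\kappa^2+\beta^9SG/\kappa\big).$$
Together with (5), this proves Theorem 4. ∎
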